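# Affine Invariant Convergence Analysis for Augmented Lagrangian-SQP Methods with Arbitrarily Inexact Galerkin Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the affine invariant theory of Volkwein and Weiser, the guaranteed region of convergence of the inexact augmented Lagrangian-SQP method shrinks like $1-\delta$ as the relative inner residual $\delta$ tends to one. For regular problems and inner product norms satisfying their Lipschitz conditions, we prove convergence under an accuracy requirement of weaker order. It gives regions of size $1-\delta$ for arbitrary steps and $\sqrt{1-\delta^2}$ for orthogonal steps, and both orders are sharp. For null-space and range-space Galerkin steps, such as truncated conjugate gradient steps, the region does not depend on the inner accuracy at all. In this region the iteration converges if and only if $\sum_k(1-\delta_k)=\infty$. With damping and a level set hypothesis, only the block of equations that the Galerkin method solves exactly needs a small initial residual. If the Hessian of the augmented Lagrangian is coercive, the range-space results are invariant under transformations of both the variables and the constraints.

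**Keywords:** nonlinear programming, multiplier methods, affine invariant norms, inexact Newton methods, conjugate gradients

**MSC (2020):** 49M15, 65J15, 90C55

## 1 Introduction

We study inexact Newton-type methods for the problem

$$\text{minimize } J(x)\quad\text{subject to}\quad e(x)=0, \tag{P}$$

with smooth maps $J:X\to\mathbb R$ and $e:X\to Y$ between real Hilbert spaces. The augmented Lagrangian-SQP method of Ito and Kunisch [11] is Newton's method for an optimality system $F(z)=0$ of (P). In large problems its linear systems are solved iteratively, and one has to decide how early the inner iteration may be stopped.

Volkwein and Weiser [17] treated this question in norms $\|\cdot\|_z$ that move with the iterate and are invariant under linear transformations of $X$. Let $N_k=\|F(z^k)\|_{z^k}$, let $\delta_k$ be the relative inner residual, and let $\omega$ and $\gamma$ be the Lipschitz constants of $\nabla F$ and of the norms. Their main result [17, Theorem 6.1] gives convergence if a level set is closed and

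$$\tfrac12(1+\delta_k)^2\omega N_k+\bigl(1+\gamma(1+\delta_k)N_k\bigr)\delta_k\le\bar\Theta<1. \tag{1.1}$$

Thus a solver that only guarantees $\delta_k\le\delta$ needs an initial residual of order $1-\delta$. Robustness for large $\delta_k$, and the use of conjugate gradients in the null space of the constraints, are proposed for further study in [17, Remark 6.3].

The guaranteed region also collapses as $\delta\to1$ in the general inexact Newton theories [3, 7]. Two exceptions are known from the affine invariant literature: minimal residual steps in a fixed norm [4], and conjugate gradient steps for unconstrained convex minimization [4, 5]. In each case the inner solver minimizes the model of one fixed functional. For (P), the Lagrangian has a saddle point, and both the null space and its energy norm change from step to step.

Composite step methods with projected conjugate gradients are developed in [12, 15]. They are invariant under transformations of the constraints and use a given norm on $X$. The inexact SQP methods of [1, 9, 10, 16] rely on line searches or trust regions in fixed norms. They apply to more general nonconvex problems than we consider, but are not concerned with invariant regions of convergence for full steps.

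Our main result, Theorem 4.1, replaces (1.1) by a condition in which the variation of the norm is charged only to the part of the inner residual outside a subspace $\mathcal R_z$. On this subspace the norm agrees with the energy of the Lagrangian. Let $h_0=\Omega N_0$, where $\Omega\ge\gamma+\Lambda\omega$ and $\Lambda$ bounds this energy in terms of the norm. Under Assumptions 1 and 2 below, and with a closed level set, we obtain the following regions.

| Inner steps | Sufficient condition | Dependence on $\delta$ |
|---|---|---|
| arbitrary, $\delta_k\le\delta<1$ | $h_0\le(1-\delta)/39$ | sharp order |
| orthogonal, $\delta_k\le\delta<1$ | $h_0\le\sqrt{1-\delta^2}/19$ | sharp order |
| orthogonal, residual in $\mathcal R_z$, $\sum_k(1-\delta_k)=\infty$ | $h_0\le1/13$ | none |

The first line recovers the order of (1.1). The second follows the use of orthogonality in [4, 17], and its sharpness shows that orthogonality alone cannot give a region independent of $\delta$. The third line is the main improvement. It covers any number of null-space conjugate gradient steps with any positive definite preconditioner.

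The gain lies in the dependence on $\delta$. For accurate inner solves, (1.1) has the better numerical constant, and it also allows norms without an inner product.

Sections 2 and 3 fix the method and the invariant hypotheses. The main theorem is proved in section 4. Section 5 verifies its hypotheses for the two norms of [17] and for two further norms. Section 6 treats Galerkin steps and, by damping, removes the bound on $h_0$. The examples proving sharpness are given in section 7.

## 2 The inexact augmented Lagrangian-SQP method

We identify Hilbert spaces with their duals and write $z=(x,\lambda)\in Z=X\times Y$. For a fixed $c\ge0$ let

$$L_c(z)=J(x)+\langle e(x),\lambda\rangle+\frac c2\|e(x)\|^2 .$$

With primes denoting derivatives in $x$, the gradient and the Hessian of $L_c$ on $Z$ are

$$F(z)=\begin{pmatrix}L_c'(z)\\ e(x)\end{pmatrix},\qquad K(z)=\begin{pmatrix}H&A^\star\\ A&0\end{pmatrix},\qquad H=L_c''(z),\quad A=e'(x).$$

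**Assumption 1.** *There is an open set $U\subset Z$ on which*

a) *$J$ and $e$ are twice continuously Fréchet-differentiable,*

b) *$A$ is surjective and $H$ is coercive on $\ker A$ at every point, and*

c) *$F$ has exactly one zero $z^*=(x^*,\lambda^*)$.*

In particular, $K(z)$ is a self-adjoint isomorphism for $z\in U$. We consider the iteration of [17, (6.1)].

**Algorithm 1.**

a) *Choose $z^0\in U$ and set $k=0$.*

b) *Compute an approximate Newton step $v^k$, with inner residual $r^k=F(z^k)+K(z^k)v^k$.*

c) *Set $z^{k+1}=z^k+v^k$, increase $k$ and return to* b).

## 3 Affine invariance

Let $B=\operatorname{diag}(B_1,B_2)$ with isomorphisms $B_1$ of $X$ and $B_2$ of $Y$. Passing from $L_c$ to $L_c\circ B$ transforms the variables by $B_1$ and the constraints by $B_2^\star$. The penalty term is here regarded as a part of the objective. Points and steps are mapped by $B^{-1}$, residuals are mapped by $B^\star$, and $K$ becomes $B^\star KB$.

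For each $z\in U$ let $(\cdot,\cdot)_z$ be an inner product whose norm $\|\cdot\|_z$ is equivalent to that of $Z$. It measures residuals. Steps are measured by $|v|_z=\|K(z)v\|_z$.

**Definition 3.1.** *A construction of such norms is* fully invariant *if, for every $B$, the norm of $B^\star r$ at $B^{-1}z$ in the transformed problem equals $\|r\|_z$. It is* affine invariant *if this holds whenever $B_2=I$.*

For a fixed $\kappa\in\{-1,0,1\}$ we introduce the symmetric forms

$$E_z(r,\tilde r)=\kappa\langle r,K(z)^{-1}\tilde r\rangle,\qquad D_z(r,\tilde r)=(r,\tilde r)_z-E_z(r,\tilde r).$$

We abbreviate $E_z(r)=E_z(r,r)$ and $D_z(r)=D_z(r,r)$. The energy $E_z$ is fully invariant, and $D_z$ measures how far the squared norm deviates from it.

**Assumption 2.** *There are constants $\omega,\gamma\ge0$, $\Lambda\ge1$ and $\Omega>0$ with $\Omega\ge\gamma+\Lambda\omega$, and closed subspaces $\mathcal R_z\subset Z$, with the following property. Whenever the segment from $z$ to $z_+=z+v$ lies in $U$ and $s=|v|_z\le1/(2\Omega)$, we have for all $r,\zeta\in Z$ and $t\in[0,1]$*

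a) $\bigl|\|r\|_{z_+}-\|r\|_z\bigr|\le\gamma s\|r\|_z$,

b) $\|(K(z+tv)-K(z))v\|_{z_+}\le t\omega s^2$ *and* $\|(K(z_+)-K(z))\zeta\|_{z_+}\le\omega s|\zeta|_z$,

c) $|E_z(r)|\le\Lambda\|r\|_z^2$,

d) $|D_{z_+}(p)|\le\Omega^2s^2\|p\|_z^2$ *for all $p\in\mathcal R_z$.*

**Remark 3.2.** Parts a) and b) are conditions (4.2), (6.2) and (5.5) of [17], required here only for short steps. Parts c) and d) can always be met by taking $\kappa=0$, $\Lambda=1$ and $\mathcal R_z=\{0\}$. The improvement comes from the larger subspaces found in section 5. All constants have the same invariance as the norms. ◊

We use the notation

$$N(z)=\|F(z)\|_z,\qquad h(z)=\Omega N(z),\qquad \sigma_z(r)=\min_{p\in\mathcal R_z}\|r-p\|_z .$$

Three consequences of Assumption 2 will be needed. First, the norm of a symmetric bilinear form on a Hilbert space is determined by its diagonal. Hence $E_z$ and $D_z$ have norms at most $\Lambda$ and $1+\Lambda\le2\Lambda$. Second, a) and b) give

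$$\bigl||\zeta|_{z_+}-|\zeta|_z\bigr|\le\Omega s|\zeta|_z. \tag{3.1}$$

Third, $N$ is continuous on $U$ by a). We also record the resolvent identity

$$E_{z_+}(r,\tilde r)-E_z(r,\tilde r)=-E_{z_+}\bigl(r,(K(z_+)-K(z))K(z)^{-1}\tilde r\bigr). \tag{3.2}$$

## 4 Affine invariant convergence theory

For Algorithm 1 put $N_k=N(z^k)$, $h_k=h(z^k)$ and

$$s_k=|v^k|_{z^k},\qquad \sigma_k=\sigma_{z^k}(r^k),\qquad \delta_k=\|r^k\|_{z^k}/N_k .$$

If $N_k=0$, we take $v^k=0$ and $\delta_k=0$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Suppose that $h_0\le1/13$ and that $\mathcal L=\{z\in U:N(z)\le\frac54N_0\}$ is closed in $Z$. If every step satisfies*

$$12\,h_k\,s_k(s_k+\sigma_k)\le(1-\delta_k^2)N_k^2, \tag{4.1}$$

*then the iterates remain in $\mathcal L$, and*

$$\tfrac12|z^k-z^*|_{z^*}\le N_k\le1.05\,N_0\prod_{j<k}\Bigl(\frac{1+\delta_j^2}{2}\Bigr)^{1/2}. \tag{4.2}$$

*Moreover, $z^k\to z^*$ if and only if $\sum_k(1-\delta_k)=\infty$.*

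In place of the residual norm, the proof follows the function

$$V(z)=2\kappa\bigl(L_c(z)-L_c(z^*)\bigr)+D_z(F(z)). \tag{4.3}$$

Adding a quadratic form in the residual to the Lagrangian goes back to Di Pillo and Grippo [6]. The particular form $D_z$ is chosen so that $V$ is close to $N^2$ and its increments are close to those predicted by the inner solver. The next two lemmas make this precise.

Both here and later we use a *continuation argument*. Let $\mathcal C\subset U$ be closed in $Z$ and let $z\in\mathcal C$. Suppose that, for $t\in[0,1]$, the inclusion $[z,z+tv]\subset U$ implies $z+tv\in\mathcal C$. Then $[z,z+v]\subset\mathcal C$, since a first point of the segment outside $U$ would be a limit of points of $\mathcal C$.

**Lemma 4.2.** *Let $z$, $v$, $z_+$ and $s$ be as in Assumption 2. Put $N=N(z)$, $r=F(z)+K(z)v$ and $R=F(z_+)-r$. Then $\|R\|_{z_+}\le\omega s^2/2$, and for $t\in[0,1]$*

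$$N(z+tv)\le(1+t\gamma s)\bigl((1-t)N+t\|r\|_z\bigr)+\tfrac12t^2\omega s^2. \tag{4.4}$$

*There is a number $\varrho$ with $|\varrho|\le\frac13\Omega s^3(1+\Omega s)$ such that*

$$2\kappa\bigl(L_c(z_+)-L_c(z)\bigr)=E_z(r)-E_z(F(z))+\varrho, \tag{4.5}$$

$$V(z_+)-V(z)=\|r\|_z^2-N^2+D_{z_+}(r+R)-D_z(r)+\varrho. \tag{4.6}$$

*If in addition $h=h(z)\le1/10$ and $\|r\|_z\le N$, then*

$$\bigl|V(z_+)-V(z)+N^2-\|r\|_z^2\bigr|\le5hs\bigl(s+\sigma_z(r)\bigr). \tag{4.7}$$

*Proof.* The bound on $R=\int_0^1(K(z+tv)-K(z))v\,dt$ follows from Assumption 2-b). Applying it to the step $tv$ and using a) gives (4.4).

Since $E_z(r)-E_z(F(z))=\kappa(2\langle F(z),v\rangle+\langle K(z)v,v\rangle)$, Taylor's formula yields (4.5) with

$$\varrho=2\int_0^1(1-t)\,E_{z_+}\bigl((K(z+tv)-K(z))v,\;K(z_+)v\bigr)\,dt .$$

By b), c) and (3.1), the energy term in the integral is at most $\Lambda t\omega s^3(1+\Omega s)$ in modulus. This bounds $\varrho$. Inserting (4.5) into (4.3) gives (4.6).

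Under the additional hypotheses we have $s\le2N$ and $\Omega s\le0.2$. Hence $|\varrho|\le0.8hs^2$, and

$$|D_{z_+}(r+R)-D_{z_+}(r)|\le2\Lambda\|R\|_{z_+}\|2r+R\|_{z_+}\le\Omega s^2(2.4N+0.2N)=2.6hs^2 .$$

It remains to estimate $\widehat D(r)$, where $\widehat D=D_{z_+}-D_z$. By a), b), c) and (3.2), the norm of this form with respect to $\|\cdot\|_z$ is at most

$$\gamma s(2+\gamma s)+\Lambda\omega s(1+\gamma s)\le2.2\,\Omega s .$$

Split $r=p+q$ orthogonally with respect to $(\cdot,\cdot)_z$, with $p\in\mathcal R_z$. Then $\|q\|_z=\sigma_z(r)$ and $\|2p+q\|_z\le2N$. Part d) with the zero step shows $D_z(p)=0$. Using d) again,

$$|\widehat D(r)|\le|D_{z_+}(p)|+|\widehat D(q,2p+q)|\le h^2s^2+4.4\,hs\,\sigma_z(r).$$

The three bounds add up to at most $3.5hs^2+4.4hs\,\sigma_z(r)$, which proves (4.7). □

**Lemma 4.3.** *Let $h(z)\le1/10$. Suppose that the segments of the exact Newton iteration from $z$ lie in a subset of $U$ that is closed in $Z$. Then*

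$$|z-z^*|_{z^*}\le2N(z),\qquad |V(z)-N(z)^2|\le0.4\,h(z)N(z)^2. \tag{4.8}$$

*The hypothesis on the segments holds if $z$ belongs to a level set $\{\zeta\in U:N(\zeta)\le\nu\}$ that is closed in $Z$.*

*Proof.* For an exact step with $h(z)\le1/10$, estimate (4.4) gives

$$N(z+tv)\le(1-t^2+t^2/20)\,N(z).$$

The last assertion follows by continuation and induction.

In this proof let $z^j$ denote the exact Newton iterates, with $z^0=z$. We have $s_j=N_j$ and $N_{j+1}\le\omega N_j^2/2\le N_j/20$, so $\sum_jh_j\le2/19$. By (3.1), any two of the norms $|\cdot|_{z^j}$ differ by a factor of at most $1.2$. The iterates therefore form a Cauchy sequence. Its limit lies in $U$ and is a zero of $F$, so it equals $z^*$. It follows that $|z-z^*|_{z^*}\le1.2\sum_jN_j\le2N(z)$.

Summing (4.5) over all steps, with $r=0$, we find

$$V(z)-N(z)^2=\sum_{j\ge0}\bigl(E_{z^{j+1}}(F(z^{j+1}))-\varrho_j\bigr).$$

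The $j$-th term is bounded in modulus by

$$\Bigl(\frac{h_j}4+\frac{1+h_j}3\Bigr)h_jN_j^2\le0.392\cdot20^{-3j}\,h(z)N(z)^2 .$$

Summation gives the second estimate in (4.8). □

*Proof of Theorem 4.1.* On $\mathcal L$ we have $h\le5/52<1/10$. Lemma 4.3 thus applies at every point of $\mathcal L$ and gives

$$0.96\,N^2\le V\le1.04\,N^2\quad\text{on }\mathcal L. \tag{4.9}$$

Write $V_k=V(z^k)$, and suppose inductively that $z^k\in\mathcal L$ and $V_k\le V_0$. Then $N_k\le1.05N_0$. Condition (4.1) implies $\delta_k\le1$ and hence $s_k\le2N_k$. As long as the segment stays in $U$, (4.4) yields

$$N(z^k+tv^k)\le(1+2h_k)N_k\le\Bigl(1+\frac{2.1}{13}\Bigr)1.05\,N_0\le\frac54N_0 .$$

By continuation the whole segment lies in $\mathcal L$. Combining (4.7) and (4.8), we get

$$|V_{k+1}-\delta_k^2V_k|\le5h_ks_k(s_k+\sigma_k)+0.4\,h_k(1-\delta_k^2)N_k^2. \tag{4.10}$$

Since $(5/12+0.04)/0.96<1/2$, it follows from (4.1) and (4.9) that

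$$\Bigl(1-\tfrac32(1-\delta_k^2)\Bigr)V_k\le V_{k+1}\le\Bigl(1-\tfrac12(1-\delta_k^2)\Bigr)V_k. \tag{4.11}$$

This completes the induction. Together with (4.8) and (4.9), it proves (4.2).

If $\sum_k(1-\delta_k)=\infty$, the product in (4.2) tends to zero. If the sum is finite, then no $N_k$ vanishes, and the lower bound in (4.11) keeps $V_k$ away from zero. In that case $N_k\not\to0$, and so $z^k\not\to z^*$. □

The next corollary turns (4.1) into a condition on the starting point. It also shows that the outer iteration inherits the linear rate of the inner solver, up to a bounded factor.

**Corollary 4.4.** *In Theorem 4.1 replace* (4.1) *by*

$$s_k(s_k+\sigma_k)\le M(1-\delta_k^2)N_k^2 \tag{4.12}$$

*with a constant $M\ge1$ such that $13Mh_0\le1$. Then all conclusions remain true, and for every $\theta\in(0,1]$*

$$N_k\le1.05\,\exp\bigl(13Mh_0/\theta^2\bigr)\,N_0\prod_{j<k}\max\{\delta_j,\theta\}. \tag{4.13}$$

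*Condition* (4.12) *holds with*

a) *$M=3/(1-\delta)$, if $\delta_k\le\delta<1$;*

b) *$M=\sqrt{2/(1-\delta^2)}$, if $\delta_k\le\delta<1$ and the steps are* orthogonal*, that is, $(r^k,K(z^k)v^k)_{z^k}=0$;*

c) *$M=1$, if the steps are orthogonal and $r^k\in\mathcal R_{z^k}$.*

*Proof.* In the induction above, $h_k\le1.05h_0$ is known before (4.1) is used. Hence $12Mh_k\le1$, and (4.12) implies (4.1).

By (4.11) we have $(1-\delta_k^2)\sqrt{V_k}\le4(\sqrt{V_k}-\sqrt{V_{k+1}})$, so that $\sum_k(1-\delta_k^2)h_k\le4.2h_0$. From (4.10) and (4.12),

$$V_{k+1}\le\bigl(\delta_k^2+6Mh_k(1-\delta_k^2)\bigr)V_k\le\max\{\delta_k,\theta\}^2\exp\Bigl(\frac{6Mh_k(1-\delta_k^2)}{\theta^2}\Bigr)V_k .$$

Multiplying these inequalities and using (4.9) proves (4.13).

For a), use $s_k\le(1+\delta_k)N_k$ and $\sigma_k\le\delta_kN_k$. Orthogonal steps satisfy $s_k^2=(1-\delta_k^2)N_k^2$. This gives c), and also b), because $\sqrt{1-\delta_k^2}+\delta_k\le\sqrt2$. □

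## 5 Invariant norms for optimization problems

We now find subspaces $\mathcal R_z$ for four families of norms. Residuals are written $r=(r_1,r_2)$, and the subscript $+$ marks quantities evaluated at $z_+$.

### 5.1 First and second invariant norm

The two affine invariant norms of [17] are

$$\|r\|_z^2=\langle Hd,d\rangle+\|\mu\|^2,\qquad (d,\mu)=K(z)^{-1}r, \tag{5.1}$$

which requires $H$ to be coercive on $X$, and

$$\|r\|_z^2=\langle Hd,d\rangle+\|\mu\|^2+\|r_2\|^2,\qquad (d,\mu)=K(z)^{-1}(r_1,0). \tag{5.2}$$

**Proposition 5.1.** *For either norm let $\kappa=1$ and $\mathcal R_z=K(z)(\ker e'(x)\times\{0\})$. Then part* d) *of Assumption 2 follows from parts* b) *and* c).

*Proof.* Let $p=K(d,0)$ with $Ad=0$, and put $(d_+,\mu_+)=K_+^{-1}p$. Since $p_2=0$, we have $A_+d_+=0$. Therefore $E_{z_+}(p)=\langle H_+d_+,d_+\rangle$, and $D_{z_+}(p)=\|\mu_+\|^2$ for both norms.

The vector $\zeta=(d_+-d,\mu_+)$ satisfies

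$$|\zeta|_{z_+}=\|(K-K_+)(d,0)\|_{z_+}\le\omega s\|p\|_z .$$

For (5.1) we have $\|\mu_+\|\le|\zeta|_{z_+}$. For (5.2) we have $\|(0,\mu_+)\|_{z_+}=\|\mu_+\|$, and thus

$$\|\mu_+\|^2=E_{z_+}\bigl((0,\mu_+),K_+\zeta\bigr)\le\Lambda\|\mu_+\|\,|\zeta|_{z_+}.$$

In both cases $\|\mu_+\|\le\Omega s\|p\|_z$. □

### 5.2 Null-space and range-space norms

For the subspace of Proposition 5.1, the inclusion $r^k\in\mathcal R_{z^k}$ requires the exact multiplier step. The following two norms are adapted to practical solvers. Each comes with a fixed closed subspace $Z_0\subset Z$ and has the form

$$\|r\|_z^2=\tau_z(r)^2+\sigma_z(r)^2,\qquad \mathcal R_z=\mathcal R:=Z_0^\perp .$$

We check below that this use of $\sigma_z$ agrees with section 3. Write $r=K(z)(d,\mu)$.

*Null-space norm.* Let $S\subset X$ be a closed subspace such that $A|_S:S\to Y$ is invertible throughout $U$. Denote its inverse by $Q:Y\to X$. In optimal control, $S$ is the state space and $Q$ solves the linearized state equation. With $d_T=d-QAd\in\ker A$ we set

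$$\tau_z(r)^2=\langle Hd_T,d_T\rangle,\quad \sigma_z(r)^2=\|Q^\star r_1\|^2+\|r_2\|^2,\quad Z_0=S\times Y,\quad\kappa=1. \tag{5.3}$$

*Range-space norm.* If $H$ is coercive on $X$ throughout $U$, we set

$$\tau_z(r)^2=\langle AH^{-1}A^\star\mu,\mu\rangle,\quad \sigma_z(r)^2=\langle H^{-1}r_1,r_1\rangle,\quad Z_0=X\times\{0\},\quad\kappa=-1. \tag{5.4}$$

These norms are built from the reduced Hessian and the Schur complement, as is customary for linear saddle point systems [8, 13]. They are equivalent to the norm of $Z$, because $(d,\mu)\mapsto(d_T,Q^\star Hd+\mu,Ad)$ and $(d,\mu)\mapsto(Hd+A^\star\mu,\mu)$ are isomorphisms onto $\ker A\times Y\times Y$ and $Z$, respectively.

In both cases we have the identity

$$(p,r)_z=E_z(p,r)\qquad\text{for all }p\in\mathcal R,\ r\in Z. \tag{5.5}$$

To see this, let $p=K(d_p,\mu_p)$. For (5.3) we have $Ad_p=0$ and $Q^\star p_1=0$, so

$$(p,r)_z=\langle Hd_p,d_T\rangle=\langle p_1,d_T\rangle=\langle p_1,d\rangle .$$

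For (5.4) we have $p_1=0$, so $d_p=-H^{-1}A^\star\mu_p$ and $(p,r)_z=-\langle p_2,\mu\rangle$.

By (5.5), the orthogonal complement of $\mathcal R$ with respect to $(\cdot,\cdot)_z$ is $K(z)Z_0$. The seminorm $\tau_z$ vanishes on this complement, and $\sigma_z$ vanishes on $\mathcal R$. Hence $\tau_z(r)$ and $\sigma_z(r)$ are the norms of the orthogonal components of $r$ in $\mathcal R$ and $K(z)Z_0$.

**Proposition 5.2.** *The norm* (5.3) *is affine invariant if $S$ is transformed with the variables, and the norm* (5.4) *is fully invariant. Put*

$$\Lambda=1+\sup_U\|Q^\star HQ\|\ \text{ for (5.3)},\qquad\Lambda=1\ \text{ for (5.4)}.$$

*If $\Lambda<\infty$ and Assumption* 2-b) *holds with $\Omega\ge(\sqrt5+\Lambda)\omega$, then all of Assumption 2 holds with $\gamma=\sqrt5\,\omega$. Furthermore,*

$$|\sigma_{z_+}(r)-\sigma_z(r)|\le\omega s\,\sigma_z(r). \tag{5.6}$$

*Proof.* The transformation replaces $H$, $A$, $r_1$, $d$, $\mu$ by $B_1^\star HB_1$, $B_2^\star AB_1$, $B_1^\star r_1$, $B_1^{-1}d$, $B_2^{-1}\mu$. For $B_2=I$ it replaces $Q$ by $B_1^{-1}Q$. Substitution proves the invariance statements.

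Part d) holds because $D_{z_+}$ vanishes on $\mathcal R$ by (5.5).

For c), it suffices by (5.5) to consider $q\in K(z)Z_0$. In case (5.4), $q=K(d,0)$ and $E_z(q)=-\langle Hd,d\rangle=-\|q\|_z^2$. In case (5.3), $q=K(Qb,\mu)$ with $b=q_2$. Putting $a=Q^\star q_1=Q^\star HQb+\mu$, we find

$$|E_z(q)|=|2\langle a,b\rangle-\langle Q^\star HQb,b\rangle|\le\Lambda\|q\|_z^2 .$$

Next we prove (5.6). In case (5.3) let $a=Q^\star r_1$. Since $r_1-A^\star a\perp S$, we have $a-Q_+^\star r_1=Q_+^\star(A_+-A)^\star a$. Consequently

$$\|a-Q_+^\star r_1\|=\sigma_{z_+}\bigl((K_+-K)(0,a)\bigr)\le\omega s\,|(0,a)|_z=\omega s\|a\| .$$

In case (5.4) let $\zeta=(H^{-1}r_1,0)$, so that $|\zeta|_z=\sigma_z(r)$. Then

$$\begin{aligned}|\sigma_{z_+}(r)^2-\sigma_z(r)^2|&=|\langle H_+^{-1}r_1,(H_+-H)H^{-1}r_1\rangle|\\&\le\sigma_{z_+}(r)\,\sigma_{z_+}\bigl((K_+-K)\zeta\bigr)\le\omega s\,\sigma_{z_+}(r)\,\sigma_z(r).\end{aligned}$$

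Each of these estimates implies (5.6).

Finally, (3.2), (5.5) and b) give

$$|(p,r)_{z_+}-(p,r)_z|\le\omega s\|p\|_{z_+}\|r\|_z\qquad\text{for }p\in\mathcal R .$$

Taking $r=p$ shows $\bigl|\|p\|_{z_+}-\|p\|_z\bigr|\le\omega s\|p\|_{z_+}$. Hence, for $p\ne0$,

$$\left|\frac{(p,r)_{z_+}}{\|p\|_{z_+}}-\frac{(p,r)_z}{\|p\|_z}\right|\le2\omega s\|r\|_z .$$

Passing to suprema over $p\in\mathcal R$ gives $|\tau_{z_+}(r)-\tau_z(r)|\le2\omega s\|r\|_z$. Together with (5.6), this proves a) with $\gamma=\sqrt5\,\omega$. □

**Remark 5.3.** In [17, Remark 3.3] a fully invariant norm is said to be impossible. Proposition 5.2 provides one whenever $H$ is coercive, which is the setting of the first norm of that paper. For this norm, and $\Omega=(1+\sqrt5)\omega$, the condition $h_0\le1/13$ follows from $\omega N_0\le1/43$. ◊

**Remark 5.4.** Suppose that $J''$ and $e''$ are Lipschitz-continuous near $x^*$. Each of the four squared norms, where defined, is $\langle G(z)r,r\rangle$ with $G$ Lipschitz-continuous and uniformly coercive near $z^*$. Thus Assumption 2 holds on a small ball about $z^*$, with the subspaces given above. ◊

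## 6 Augmented Lagrangian-SQP methods with Galerkin steps

In this section we use one of the norms (5.3) and (5.4), under Assumption 1 and the hypotheses of Proposition 5.2.

Let $W$ be a closed subspace with $Z_0\subset W\subset Z$. The *Galerkin step* on $W$ is the element $v\in W$ with

$$\langle F(z)+K(z)v,\zeta\rangle=0\qquad\text{for all }\zeta\in W. \tag{6.1}$$

By (5.5), a residual is orthogonal to $W$ in $Z$ if and only if it is orthogonal to $K(z)W$ with respect to $(\cdot,\cdot)_z$. Indeed, either condition places it in $\mathcal R$. Hence (6.1) has a unique solution, and $K(z)v$ is the orthogonal projection of $-F(z)$ onto $K(z)W$. In particular, Galerkin steps satisfy the hypotheses of Corollary 4.4-c).

**Algorithm 2.** *Carry out step* b) *of Algorithm 1 as follows.*

a) *Choose any closed subspace $W_k$ with $Z_0\subset W_k\subset Z$.*

b) *Let $v_0$ and $v_0+v_1$ be the Galerkin steps on $Z_0$ and on $W_k$, respectively.*

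c) *Set $v^k=v_0+\alpha_kv_1$ with $\alpha_k=1/\max\{1,4\Omega|v_1|_{z^k}\}$.*

For the null-space norm, $v_0$ costs one linearized state solve and one adjoint solve. Any number of preconditioned conjugate gradient steps for the remaining reduced system, started at zero, produces an admissible $v_1$. The same holds for an exact solve on any closed subspace of controls. For the range-space norm, the conjugate gradient method is applied to the Schur complement. In both cases $|v_1|_z^2=\kappa\langle K(z)v_1,v_1\rangle$ is directly computable.

At $z=z^k$ split $F(z)=p+q$ with $p\in\mathcal R$ and $q\in K(z)Z_0$. The projection property gives

$$Kv_0=-q,\qquad Kv_1\in\mathcal R,\qquad(p,Kv_1)_z=-|v_1|_z^2. \tag{6.2}$$

Thus $r^k=p+\alpha_kKv_1\in\mathcal R$, $|v_1|_z\le N_k$, and

$$s_k^2=\|q\|_z^2+\alpha_k^2|v_1|_z^2\le\|q\|_z^2+(2\alpha_k-\alpha_k^2)|v_1|_z^2=(1-\delta_k^2)N_k^2. \tag{6.3}$$

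**Corollary 6.1.** *Let $h_0\le1/13$ and let $\mathcal L$ be closed in $Z$. For every choice of the spaces $W_k$, Algorithm 2 takes only full steps, and the conclusions of Theorem 4.1 and* (4.13) *hold with $M=1$.*

*Proof.* By (6.3) and $\sigma_k=0$, condition (4.12) holds with $M=1$. Then $4\Omega|v_1|_{z^k}\le4h_k<1$ by (4.2). □

**Remark 6.2.** If the preconditioned reduced operator has condition number $\chi$, a single conjugate gradient step guarantees $\delta_k\le(\chi-1)/(\chi+1)$. With this bound, (1.1) requires an initial residual of order $1/\chi$. The region in Corollary 6.1 is independent of $\chi$. ◊

**Remark 6.3.** The equations belonging to $Z_0$ need not be solved exactly. Suppose that a step of Algorithm 1 satisfies

$$\kappa\langle r^k,v^k\rangle\le s_k^2/8,\qquad(1+\Lambda)\sigma_k\le s_k/8 .$$

By (5.5), $|D_{z^k}(r^k,Kv^k)|\le(1+\Lambda)\sigma_ks_k$, and so $(r^k,Kv^k)_{z^k}\le s_k^2/4$. Therefore

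$$(1-\delta_k^2)N_k^2=s_k^2-2(r^k,Kv^k)_{z^k}\ge s_k^2/2,$$

and (4.12) holds with $M=3$. These two tests involve neither $\delta_k$ nor the exact Newton step. ◊

We now remove the bound on $h_0$. The count of damped steps below is modelled on the unconstrained convex theory of [5, 14].

**Theorem 6.4.** *Suppose that $4\Omega\,\sigma_{z^0}(F(z^0))\le1$, that the set*

$$\mathcal G=\Bigl\{z\in U:\ 4\Omega\,\sigma_z(F(z))\le1,\ \ \kappa L_c(z)\le\kappa L_c(z^0)+\frac{\Lambda}{4\Omega^2}\Bigr\}$$

*is closed in $Z$, and that $\kappa L_c$ is bounded below on $\mathcal G$. Then, for every choice of the spaces $W_k$, the iterates of Algorithm 2 remain in $\mathcal G$ and satisfy*

$$\sum_{k\ge0}(1-\delta_k^2)N_k^2\le\tfrac43V(z^0). \tag{6.4}$$

*At most $22\,\Omega^2V(z^0)$ steps have $\alpha_k<1$. Moreover, $z^k\to z^*$ if and only if $\sum_k(1-\delta_k)=\infty$.*

*Proof.* By (5.5), every $z\in\mathcal G$ satisfies

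$$|D_z(F(z))|\le2\Lambda\,\sigma_z(F(z))^2\le\frac{\Lambda}{8\Omega^2}. \tag{6.5}$$

In particular, $V$ is bounded below on $\mathcal G$.

*Step 1: the iterates remain in $\mathcal G$.* Suppose that $z=z^k\in\mathcal G$ and $V(z^k)\le V(z^0)$. Then (6.5) gives

$$2\kappa\bigl(L_c(z^k)-L_c(z^0)\bigr)\le\frac{\Lambda}{4\Omega^2}.$$

By (6.3) and the choice of $\alpha_k$, we have $\Omega^2s_k^2\le1/8$. Hence the remainder in (4.5) satisfies $|\varrho|\le s_k^2/6$ for each step $tv^k$, $t\in[0,1]$, whose segment lies in $U$.

Let $z_t=z+tv^k$ be the end point of such a segment. Its linearized residual is $(p+t\alpha_kKv_1)+(1-t)q$, where the first summand lies in $\mathcal R$. By (5.6) and Lemma 4.2,

$$\sigma_{z_t}(F(z_t))\le(1-t)(1+t\omega s_k)\|q\|_z+\tfrac12t^2\omega s_k^2\le\frac{1-t^2}{4\Omega}+\frac{t^2}{16\Omega}\le\frac1{4\Omega}.$$

By (6.2), $\|p+t\alpha_kKv_1\|_z\le\|p\|_z$. Thus (4.5) and (5.5) yield

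$$2\kappa\bigl(L_c(z_t)-L_c(z^k)\bigr)\le\Lambda\|q\|_z^2+\frac{s_k^2}6\le\frac{\Lambda}{4\Omega^2}.$$

So $z_t\in\mathcal G$, and by continuation the whole segment lies in $\mathcal G$.

Since $r^k\in\mathcal R$, the two $D$-terms in (4.6) reduce to $D_{z^{k+1}}(R)$. Its modulus is at most $\Lambda\omega^2s_k^4/2\le s_k^2/16$. Using $\frac16+\frac1{16}\le\frac14$ and (6.3), we obtain

$$V(z^{k+1})\le V(z^k)-\tfrac34(1-\delta_k^2)N_k^2. \tag{6.6}$$

This completes the induction and shows that the sum in (6.4) is finite. By (6.3), each damped step contributes at least $1/(16\Omega^2)$ to that sum. Only finitely many steps are therefore damped.

*Step 2: convergence.* Choose an open ball $U^*\subset U$ about $z^*$ on which $N(z)\ge m\|z-z^*\|_Z$ for some $m>0$. All sufficiently low level sets of $N$ in $U^*$ are closed in $Z$. If a subsequence of the iterates tends to $z^*$, then Corollary 6.1 on $U^*$ applies to a tail of the iteration and proves the stated equivalence.

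It remains to find such a subsequence when $\sum_k(1-\delta_k)=\infty$. In that case Step 1 gives $\liminf_kN_k=0$. If $h_k\le1/10$, continuing Algorithm 2 from $z^k$ with $W_j=Z$ gives the exact Newton iteration, because the residuals decrease and no damping occurs. Its segments lie in $\mathcal G$ by Step 1. Lemma 4.3 then yields $|z^k-z^*|_{z^*}\le2N_k$, which provides the subsequence.

*Step 3: the bounds.* Continue the algorithm from an arbitrary iterate $z^k$ with $W_j=Z$. After finitely many damped steps we have $\delta_j=0$, so this run converges to $z^*$ by Step 2. Along it $V$ decreases to $V(z^*)=0$. Hence $V(z^k)\ge0$ for all $k$. Summing (6.6) proves (6.4), and the number of damped steps is at most $\frac{64}3\Omega^2V(z^0)$. □

**Remark 6.5.** For the null-space norm, $\mathcal G$ consists of points that nearly satisfy the state and adjoint equations and obey a bound on the Lagrangian. The reduced gradient may be large there, although Assumptions 1 and 2 must hold on $U\supset\mathcal G$. If $z^0$ solves the state and adjoint equations, then $V(z^0)=2(J(x^0)-J(x^*))$. At most $44\,\Omega^2(J(x^0)-J(x^*))$ steps are then damped, however inaccurate the inner iterations are. ◊

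## 7 Sharpness of the convergence regions

We finally show that the orders in Corollary 4.4-a) and b) cannot be improved. In particular, the hypothesis $r^k\in\mathcal R_{z^k}$ cannot be dropped from part c).

**Theorem 7.1.** *Fix one of the norms* (5.1)–(5.4). *For each of the following statements there are a finite-dimensional problem satisfying Assumptions 1 and 2 and a constant $C$ such that the statement holds for all $\delta<1$ sufficiently close to one.*

a) *Some run of Algorithm 1 with $\delta_k\le\delta$ and $h_0\le C(1-\delta)$ stays in $U$ and does not converge to $z^*$.*

b) *Some run with orthogonal steps, $\delta_k\le\delta$ and $h_0\le C\sqrt{1-\delta^2}$ stays in $U$ and does not converge to $z^*$.*

For part b) we construct a closed curve whose tangent always makes an acute angle with the Newton correction. Such curves arise from non-integrable one-forms, as in Carathéodory's work on thermodynamics [2].

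**Lemma 7.2.** *On $\mathbb R^3$ let $\Delta(\xi)=(-\xi_1,-\xi_2,\xi_1^2-\xi_3)$. Let $[\cdot,\cdot]_\xi$ be inner products that differ from the Euclidean one by $O(|\xi|^2)$. There is an $a>0$ such that, for every small $\rho>0$, some sequence with $\rho/2\le|\xi^k|\le2\rho$ satisfies*

$$[w^k,\Delta^k-w^k]_{\xi^k}=0,\qquad[w^k,w^k]_{\xi^k}\ge a^2\rho^2\,[\Delta^k,\Delta^k]_{\xi^k}$$

*for all $k$, where $w^k=\xi^{k+1}-\xi^k$ and $\Delta^k=\Delta(\xi^k)$.*

*Proof.* Lift the positively oriented circle $(g_1-\frac12)^2+g_3^2=\frac1{16}$ to the unit hemisphere $g_2>0$. Parametrize the lifted curve $g$ periodically by arc length. By Green's formula, $\oint g_1^2\,dg_3=\iint2g_1\,dg_1dg_3>0$. So $g_1^2\dot g_3$ has a mean value $m>0$, and there is a smooth periodic function $f$ with $\dot f=g_1^2\dot g_3-m$. Put

$$\Gamma=\rho\sqrt{1+2\rho f}\;g .$$

For $\xi=\Gamma(\vartheta)$ and $w=\Gamma(\vartheta+t)-\xi$ with $t>0$, we have $w=\rho t(\dot g(\vartheta)+O(\rho+t))$, uniformly in $\vartheta$. Hence

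$$\begin{aligned}w\cdot(\Delta(\xi)-w)&=-\rho^3\bigl(f(\vartheta+t)-f(\vartheta)\bigr)-\tfrac12|w|^2+\xi_1^2w_3\\&=\rho^2t\Bigl(m\rho-\frac t2+O\bigl((\rho+t)^2\bigr)\Bigr).\end{aligned}$$

Replacing the Euclidean product by $[\cdot,\cdot]_\xi$ adds $O(\rho^4t)$, which the remainder absorbs.

For small $\rho$ the resulting expression is positive at $t=m\rho$ and negative at $t=3m\rho$. It therefore has a zero in between, and we advance along $\Gamma$ to such a zero in every step. There $|w|\ge m\rho^2(1-O(\rho))$, while $|\Delta(\xi)|=\rho(1+O(\rho))$. The claim follows with $a=m/2$. □

*Proof of Theorem 7.1.* In all examples we take $c=2$ and $z^*=0$, and $U$ is a small fixed ball. Assumption 2 holds by Remark 5.4.

a) Let $x=(u,y)\in\mathbb R^2$, $J=u^2/2-|u|^3/6$, $e=y$ and $S=\{u=0\}$. Consider $z^k=((-1)^k\rho,0,0)$. The inner residual is parallel to $F(z^k)$, so in every norm

$$\delta_k=\frac{1-3\rho/2}{1-\rho/2}\le1-\rho .$$

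Choose $\rho=1-\delta$.

b) For the norms (5.1), (5.2) and (5.4), let $x=(u_1,u_2,y)$ and

$$J=\tfrac12|u|^2+yu_1^2,\qquad e=y .$$

We keep $y=0$ and put $\xi=(u_1,u_2,\lambda)$. The Newton correction has zero $y$-component, and its other components are $\Delta(\xi)$. A step $(d_u,0,\mu)$ has squared norm $|d_u|^2+\mu^2$ for (5.1) and (5.2), and $|d_u|^2+\mu^2/(1-2u_1^2)$ for (5.4). The sequence of Lemma 7.2 is thus a run with orthogonal steps. By Pythagoras' theorem, $\delta_k^2\le1-a^2\rho^2$.

For the norm (5.3), let $\xi=x=(y_1,y_2,u)$ and

$$J=\tfrac12u^2+uy_1^2,\qquad e=(y_1,y_2),\qquad S=\{u=0\}.$$

The $x$-component of the Newton correction is $\Delta(\xi)$ for every $\lambda$. For $r=K(w,\mu)$ we have $\|r\|_z^2=|w|^2+|Q^\star r_1|^2$. Take the primal steps $w^k$ from Lemma 7.2 with the Euclidean product. Start with $\lambda^0=0$ and choose each multiplier step so that $Q^\star r_1^k=0$. Since $H$ does not depend on $\lambda$, this gives $\lambda^k=O(\rho)$ uniformly in $k$. The steps are orthogonal, $\|r^k\|_{z^k}=|w^k-\Delta^k|$, and $N_k\ge|\Delta^k|$. Again $\delta_k^2\le1-a^2\rho^2$.

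In both constructions $h_0=O(\rho)$, and the iterates keep a distance of at least $\rho/2$ from $z^*$. The choice $\rho=\sqrt{1-\delta^2}/a$ completes the proof. □
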